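# Pool-Based Active Learning on a Stream: Emulators and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool-based active learner inspects $m$ unlabeled points and then requests $q$ labels in any order. A stream-based learner must request each label when the point arrives. Sabato and Hess showed that reproducing a pool algorithm exactly can require a stream whose length is exponential in $q$, and asked whether relaxing exactness helps. We show that, with at most $2q$ labels and a stream of length $m^{O((\log q)/c)}$, one can reproduce in total variation the run of any pool algorithm on labels that carry additional noise of rate $c$. The emulator does not know the distribution and makes no assumption on the labels or on a hypothesis class. Every noise-tolerant pool learner therefore runs on a stream of quasi-polynomial length. The exponent is optimal up to a constant, already for learning binary classifiers. Without additional noise, the optimal exponent is $\widetilde\Theta(\sqrt q)$ when the labels are noisy to begin with, and $\widetilde\Theta(q)$ in general.

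## 1 Introduction

*Active learning* reduces the cost of supervision by letting the learner choose which examples are labeled. It is studied under two protocols. In the *pool-based* protocol (McCallum and Nigam, 1998), the learner receives $m$ i.i.d. unlabeled points and adaptively requests the labels of $q$ of them. In the *stream-based* protocol (Cohn et al., 1994), points arrive one at a time, and a label is available only on arrival. The second protocol applies when, for instance, a patient can be tested only during a visit.

A pool can always be read as a stream. The converse question is how long a stream must be to replace a pool without spending more labels. Sabato and Hess (2016, 2018) gave an exact emulator with expected stream length $m^{O(q)}$, and proved that an exponential dependence on $q$ is necessary for exact emulation. They left open whether approximate emulation, or a larger label budget, permits shorter streams.

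Many learners tolerate some label noise, which suggests a relaxation. Given a distribution $P$, let $P_c$ be obtained by replacing each label, with probability $c$, by a random one. We ask for a stream algorithm $\mathcal E$ such that

$$
\forall P:\qquad \mathrm{TV}\big(\text{output of }\mathcal E\text{ under }P,\ \text{run of the pool algorithm under }P_c\big)\le\delta. \tag{1}
$$

In binary classification, passing from $P$ to $P_c$ preserves the Bayes classifier and multiplies all excess risks by $1-c$. Guarantees under Massart or Tsybakov noise therefore transfer through (1).

We determine the stream length that (1) requires. The table gives its worst-case exponent in base $m$, for $2q$ labels, a small constant $\delta$, and large $m$.

| Run to be reproduced | Assumption on $P$ | Exponent |
|---|---|---|
| under $P_c$, with $q^{-1/2}\le c\le 1/2$ | none | $\Theta((\log q)/c)$ |
| under $P$ | label probabilities bounded below | $\widetilde\Theta(\sqrt q)$ |
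| under $P$ | none | $\widetilde\Theta(q)$ |

Here $\widetilde\Theta$ hides powers of $\log q$. The upper bound in the last row is due to Sabato and Hess. The other five bounds are proved below. Our results count unlabeled points and labels, and the emulator is not computationally efficient.

The difficulty is that a pool contains rare configurations. Once most points of such a configuration are fixed, a stream may wait exponentially long for the last one. Our emulator buys a few labels early, before their points become rare, and leaves the remaining rare points unlabeled. It does this so that the missing labels are among those that the noise replaces anyway.

Section 2 fixes the model. Section 3 reviews existing emulators and describes ours, and Section 4 proves its guarantee. Section 5 gives the lower bounds, and Section 6 the consequences for classification. Related work and a discussion follow. Proofs omitted from the main text are in Appendix B.

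## 2 Problem Setup

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with marginal $\mu$, where $\mathcal X$ is a standard Borel space and $\mathcal Y$ is finite. Let $\nu$ be uniform on $\mathcal Y$. For $c\in[0,1)$, the distribution $P_c$ has marginal $\mu$ and label law

$$
P_c(\cdot\mid x)=(1-c)P(\cdot\mid x)+c\,\nu .
$$

An *$(m,q)$-pool algorithm* observes $X_1,\dots,X_m$ drawn i.i.d. from $\mu$. It adaptively queries at most $q\le m$ distinct positions, receives their labels, and returns an output. Its *record* consists of the pool, the queries, the answers and the output. An *$(\ell,r)$-stream algorithm* observes at most $\ell$ i.i.d. points. It may query only the latest point, and makes at most $r$ queries. Both kinds of algorithm may be randomized and have unlimited memory.

The *history* of a pool algorithm is its sequence of queried positions and answers, together with whether it has halted. Given the pool and the history, the conditional laws of its next action and, after halting, of its output do not depend on $P$. Indeed, the label probabilities do not involve the internal randomness, so they cancel in Bayes' formula.

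**Definition 2.1.** A pool algorithm is *$\eta$-diffuse* if, given the pool and the history, each position is the next query with probability at most $\eta$.

## 3 Emulating a Pool on a Stream

### 3.1 Existing emulation strategies

The simplest emulator labels the first $m$ points, which gives up all savings in labels. The general emulator of Sabato and Hess uses rejection sampling instead. It keeps the points selected so far, and redraws the rest of the pool until the algorithm repeats its earlier choices and then picks the newest point. They also obtain polynomial stream lengths for *utility-based* algorithms, which always select a point of highest score.

To see the obstacle, let $\mu$ be uniform on $\mathbb F_2^d$ with $2^d\approx m^{k/2}$. A large pool contains $k$ vectors with any prescribed sum. After a stream algorithm has selected $k-1$ of them, the last one appears about once in $m^{k/2}$ arrivals.

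### 3.2 A new emulation strategy

We work in two stages. First we turn an arbitrary $(m,q)$-pool algorithm $\mathcal A$ into a diffuse algorithm $\mathcal B$ on a larger pool. Lemma 4.4 then runs any diffuse algorithm on a stream.

Fix the random seed of $\mathcal A$, and pad its run to exactly $q\ge1$ queries. For $c\in(0,1)$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, set

$$
\varepsilon=\frac\delta5,\qquad r=\lfloor(1+\gamma)q\rfloor,\qquad \eta=\frac{\varepsilon}{10r^2},\qquad \beta=\frac{\varepsilon}{8m^3},\qquad \theta=\frac{\beta\eta}{r},
$$

$$
K=\Big(\frac{4m}{\varepsilon^2}\Big)^{1/\gamma},\qquad C=\frac{\ln(2q^2/\varepsilon)}{c},\qquad N=\Big\lceil\frac1\theta\Big(\frac K{\beta^2}\Big)^{C}\Big\rceil .
$$

**The simulated pool.** Arrange the pool of $\mathcal B$ as a table with $m$ rows and $N$ columns. Algorithm $\mathcal B$ draws a uniform pointer vector $J\in[N]^m$ and lets $X_i$ be the entry in cell $(i,J_i)$. Let $Y_i$ be the label of that entry.

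Each row also receives an independent *clock* $E_i\sim\mathrm{Exp}(1)$ and an independent substitute label drawn from $\nu$. Put $\tau=-\ln(1-c)\ge c$. Let $\widetilde Y_i$ be the substitute label if $E_i\le\tau$, and $Y_i$ otherwise. The pairs $(X_i,\widetilde Y_i)$ are i.i.d. from $P_c$, and $\mathcal B$ runs $\mathcal A$ on them.

**Opening rows.** The algorithm maintains a set $F$ of *open* rows and a set $S\ni J$ of pointer vectors that agree on $F$. Initially $F=\emptyset$ and $S=[N]^m$. We keep $S$ *dense*, meaning that

$$
\frac{|\{j\in S:j_T=z\}|}{|S|}\le\Big(\frac KN\Big)^{|T|}\qquad\text{for all }T\subseteq[m]\setminus F,\ z\in[N]^T. \tag{2}
$$

Given the table and the earlier answers, the next query $I$ of $\mathcal A$ is a function of $J\in S$. Split $S$ according to $(I,J_I)$, keep the piece containing $J$, and add $I$ to $F$.

Next, partition this piece by the density-restoring procedure of Göös et al. (2016, 2017). While the remainder $R$ of the piece is nonempty, choose by a fixed rule an inclusion-maximal $T\subseteq[m]\setminus F$ for which some $z$ satisfies

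$$
|\{j\in R:j_T=z\}|\ge(K/N)^{|T|}|R|.
$$

The empty set always qualifies. Split off $\{j\in R:j_T=z\}$ as a part. At the end, replace $S$ by the part containing $J$, and add its set $T$ to $F$. Maximality of $T$ restores (2).

**Ordering a batch.** The *batch* $\sigma$ is the set of cells $(i,J_i)$ in the rows opened during this round. With $k=|\sigma|$, we build a chain

$$
\sigma=\sigma_k\supset\sigma_{k-1}\supset\dots\supset\sigma_0=\emptyset
$$

by removing one cell at a time. For a set of cells $\alpha$, define

$$
w_k(\alpha)=\mathbb P\big(|\sigma|=k,\ \sigma_{|\alpha|}=\alpha\big),\qquad W_k(\alpha)=\sum_{v\notin\alpha}w_k(\alpha\cup\{v\}).
$$

Here $J$ is uniform on the set $S$ from the start of the round, and the clocks of the rows that were then closed are fresh. Step $s$ passes from $\sigma_s$ to $\sigma_{s-1}$ as follows.

- If some $v\in\sigma_s$ has $w_k(\sigma_s)\le\theta\,W_k(\sigma_s\setminus\{v\})$, remove the first such cell. The step is *loose*.
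- Otherwise, remove the cell whose row has the smallest clock. The step is *tight*.

Step $s$ uses $w_k$ only on sets of size $s$, so this is a valid downward recursion. Computing it requires no knowledge of $P$.

Algorithm $\mathcal B$ handles each of the $q$ queries of $\mathcal A$ in one round:

> 1. Update $(F,S)$ and form the batch and its chain. Give up if $|F|>r$.
> 2. For $s=1,\dots,k$: give up if $w_k(\sigma_{s-1})<\beta W_k(\sigma_{s-1})$. Otherwise, query the cell in $\sigma_s\setminus\sigma_{s-1}$ if step $s$ is loose, and skip it if step $s$ is tight.
> 3. Give up if some skipped row has $E_i>\tau$. Otherwise, pass $\widetilde Y_I$ to $\mathcal A$.

Unless it has given up, $\mathcal B$ knows $\widetilde Y_i$ for every open row, including $I$. It makes at most $r$ queries, and finally outputs the record of $\mathcal A$.

## 4 Emulation Guarantees

In Lemmas 4.1–4.3 we fix the table and the labels of all its cells. We consider the *ideal run*, which never gives up and is told every $\widetilde Y_i$ that it needs. Algorithm $\mathcal B$ follows the ideal run until it gives up.

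Let $\mathcal G_t$ be generated by the pairs $(F,S)$ of the first $t$ rounds, together with the clocks and substitute labels of the open rows. Given $\mathcal G_t$, the vector $J$ is uniform on $S$, and the clocks and substitute labels of the closed rows are fresh and independent of $J$. This follows by induction. Each round reveals which part of a $\mathcal G_{t-1}$-measurable partition contains $J$, and then reveals variables that are independent of $J$ given that part. In particular, the weights $w_k$ of round $t$ are conditional probabilities given $\mathcal G_{t-1}$.

We first check that few rows are opened early, using the potential argument of Göös et al. (2017).

**Lemma 4.1.** *The ideal run opens more than $r$ rows with probability at most $\varepsilon$.*

*Proof.* Let $D=(m-|F|)\ln N-\ln|S|$. It is nonnegative and starts at zero.

Splitting by $(I,J_I)$ changes $D$ to some $D'$. If $I$ was closed, a piece of relative size $p$ has $e^{D'-D}=1/(Np)$, and there are at most $N$ pieces for this value of $I$. If $I$ was open, there is one piece, with $e^{D'-D}=1/p$. Hence $\mathbb E[e^{D'-D}\mid\mathcal G_{t-1}]\le m$.

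Let $\rho$ be the fraction of the piece that remained just before the part containing $J$ was split off. This part has relative size at least $\rho(K/N)^{|T|}$, so the new potential satisfies

$$
D''\le D'+\ln(1/\rho)-|T|\ln K .
$$

Given the piece, $\mathbb P(\rho\le x)\le x$ for all $x$, and so $\mathbb E\rho^{-1/2}\le2$.

Let $Z$ be the sum of $|T|$ over all rounds. Since the final potential is nonnegative, $Z\ln K$ is at most the sum of $D'-D+\ln(1/\rho)$ over the rounds. Jensen's inequality and successive conditioning give $\mathbb E K^{Z/2}\le(2\sqrt m)^q$. Therefore

$$
\mathbb P(Z>\gamma q)\le(2\sqrt m\,K^{-\gamma/2})^q=\varepsilon^q\le\varepsilon .
$$

At most $q+Z$ rows are opened, which proves the claim. ∎

The next lemma is the source of the exponent $(\log q)/c$. Density forces tight steps to be sparse along the chain. They therefore occur when many clocks are competing, and the winning clock is small.

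**Lemma 4.2.** *Algorithm $\mathcal B$ gives up with probability at most $3\varepsilon$.*

*Proof.* Consider round $t$ of the ideal run and condition on $\mathcal G_{t-1}$. All events below are intersected with $\{1\le k\le r\}$. Call the round *irregular* if one of the following holds:

- (a) $w_k(\sigma_{s-1})<\beta W_k(\sigma_{s-1})$ for some $s\le k$;
- (b) $w_k(\sigma_s)<\beta\,w_k(\sigma_{s-1})/N$ for some $s\le k$;
- (c) $w_k(\emptyset)<\beta$.

We have $\sum_{|\alpha|=s-1}W_k(\alpha)=s\,\mathbb P(|\sigma|=k)$. Summing over $k$, event (a) has probability at most $\beta s$ for each $s$. A set of cells has at most $mN$ extensions by one cell, so (b) has probability at most $\beta m$ for each $s$. Since $w_k(\emptyset)=\mathbb P(|\sigma|=k)$, event (c) has probability at most $\beta r$. As $r\le2m$, the round is irregular with probability at most $8\beta m^2\le\varepsilon/q$.

Suppose the round is regular, and put $\varphi_s=\ln\big(N^sw_k(\sigma_s)\big)$. By (2), $\varphi_s\le s\ln K$. By regularity, $\varphi_0\ge\ln\beta$ and $\varphi_s-\varphi_{s-1}\ge\ln\beta$. At a tight step,

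$$
w_k(\sigma_{s-1})\le W_k(\sigma_{s-1})<w_k(\sigma_s)/\theta ,
$$

so $\varphi_s-\varphi_{s-1}\ge\ln(\theta N)\ge C\ln(K/\beta^2)$. If $a$ of the steps $1,\dots,s$ are tight, it follows that

$$
aC\ln(K/\beta^2)\le s\ln K+(s+1)\ln(1/\beta)\le s\ln(K/\beta^2).
$$

Thus the tight steps $s_1<\dots<s_A$ satisfy

$$
s_a\ge aC\qquad\text{for all }a. \tag{3}
$$

Now follow the chain downward. The clocks of the cells removed at tight steps increase. By memorylessness, a tight step $s$ removes a uniform cell of $\sigma_s$. Its clock exceeds the previous such clock (or zero, if there is none) by an independent exponential variable of rate $s$. Loose steps do not inspect the clocks.

Given the whole chain, the largest clock of a skipped row is therefore distributed as $\sum_{a\le A}\xi_a/s_a$, where the $\xi_a$ are i.i.d. $\mathrm{Exp}(1)$. By (3) and Lemma A.1, it exceeds $\tau$ with probability at most

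$$
\mathbb P\Big(\sum_{a\le A}\frac{\xi_a}{a}>C\tau\Big)\le re^{-Cc}\le\frac\varepsilon q .
$$

Sum over the $q$ rounds and add the bound of Lemma 4.1. ∎

**Lemma 4.3.** *Algorithm $\mathcal B$ is $\eta$-diffuse.*

*Proof.* Given $\mathcal G_{t-1}$ and $k$, the chain of round $t$ is Markov, since loose steps are deterministic and tight steps are uniform. Its reversal is Markov as well. Hence, for a cell $v$,

$$
\mathbb P\big(\sigma_s=\sigma_{s-1}\cup\{v\}\mid\mathcal G_{t-1},k,\sigma_0,\dots,\sigma_{s-1}\big)\le\frac{w_k(\sigma_{s-1}\cup\{v\})}{w_k(\sigma_{s-1})}.
$$

If this transition is a loose step, the numerator is at most $\theta W_k(\sigma_{s-1})$. If the check in line 2 is also passed, the ratio is at most $\theta/\beta$.

Fix a history $h$. Let $H_{t,s}$ be the event that $\mathcal B$ arrives at step $s$ of round $t$ with history $h$ and passes that check. This event is determined by the conditioning variables above. At most $r$ of the events $H_{t,s}$ occur in any run, and each implies that $h$ is reached. Consequently,

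$$
\mathbb P(h\text{ is reached and the next query is }v)\le\frac\theta\beta\sum_{t,s}\mathbb P(H_{t,s})\le\eta\,\mathbb P(h\text{ is reached}).
$$

Averaging over the labels of the unqueried cells gives Definition 2.1. ∎

The second stage needs no noise. It stores unlabeled points and repeatedly overwrites one of them with the current stream point, in a way that almost never affects an earlier decision.

**Lemma 4.4.** *Let $\mathcal B$ be any $\eta$-diffuse $(n,r)$-pool algorithm, with $n\ge2$ and $r\ge1$. There is an $(n^8+n^3,\,r)$-stream algorithm whose output, under every $P$, is within total variation $10r^2\eta+7r/n$ of the output of $\mathcal B$ under $P$.*

*Proof.* Store the first $n^8$ stream points, without labels, in an array $B$ with $n$ rows and $n^7$ columns. Consider the pool algorithm $\mathcal C$ on this array that picks a set $U$ containing one uniform cell from each row, and runs $\mathcal B$ on those cells.

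Let $p(\cdot)=p(\cdot\mid B,h)$ be the law of the next action of $\mathcal C$ given the array and the history. An action is either a query or halting. Call a cell $v$ *heavy* if $p(v)>n^{-6}$, and *light* otherwise. After halting, or if $h$ is impossible for $B$, set $p=0$.

*Heavy queries are rare.* Fix the array and the labels of all its cells. There are at most $(n^8+1)^r\le n^{9r}$ query histories, and each has fewer than $n^6$ heavy cells. For a fixed history, the number of its heavy cells that l\ie in $U$ is a sum of independent indicators with total mean at most $1/n$. By Lemma A.2, it reaches $10r$ with probability at most $n^{-10r}$.

So, except with probability $1/n$, the set $U$ contains fewer than $10r$ heavy cells for every history. Given $B$, $U$ and $h$, each of these is queried next with probability at most $\eta$. Hence

$$
\mathbb E[\text{number of heavy queries of }\mathcal C]\le10r^2\eta+r/n. \tag{4}
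$$

*A lazy process.* Run $n^3$ ticks. At each tick, draw a uniform cell $V$ and perform at most one of the following actions:

- if $V$ is light, query it with probability $n^6p(V)/2$;
- query each heavy cell $v$ with probability $p(v)/(2n^2)$;
- halt with probability $p(\mathrm{halt})/(2n^2)$.

These probabilities sum to at most one. After averaging over $V$, every action has probability $p(\cdot)/(2n^2)$. The state $(B,h)$ is thus distributed as that of $\mathcal C$ after an independent binomial number of actions. Since $\mathcal C$ takes at most $r+1$ actions, Markov's inequality bounds the probability of not having halted by $2(r+1)/n$.

After the last tick, draw an output from the conditional output law of $\mathcal C$ given $(B,h)$. If the process has not halted, output anything.

*A refreshed process.* Modify each tick by overwriting $B_V$ with the next stream point before computing $p$ and acting.

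Suppose first that $(B,h)$ has its law under the lazy process, and realize it jointly with $U$. Given $U$, the entries on $U$, and $h$, the other entries are i.i.d. from $\mu$. Overwriting one of them leaves the joint law unchanged. Since $\mathbb P(V\in U)=n^{-7}$, the refresh changes the law of $(B,h,V)$ by at most $n^{-7}$ in total variation.

By induction, the two processes are within $jn^{-7}$ at tick $j$. Their outputs are therefore within $n^{-4}$. By (4), the refreshed process makes a heavy query with probability at most

$$
10r^2\eta+\frac rn+\sum_{j\le n^3}jn^{-7}\le10r^2\eta+\frac{r+1}{n}.
$$

Every light query of the refreshed process is a query of the current stream point. We obtain a stream algorithm by giving up when a heavy query is called for. It makes at most $r$ queries, and its total error is at most $10r^2\eta+(3r+4)/n$. ∎

Combining the two stages gives our main result.

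**Theorem 4.5.** *There is a universal constant $A_0$ with the following property. Let $c\in(0,1)$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. For every $(m,q)$-pool algorithm $\mathcal A$, there is a stream algorithm that requests at most $(1+\gamma)q$ labels and observes at most*

$$
(2m/\delta)^{A_0\ln(2q/\delta)/(c\gamma)}
$$

*points. Under every $P$, its output is within total variation $\delta$ of the record of $\mathcal A$ under $P_c$.*

The label overhead can be removed, and so can the additional noise when the labels are already noisy.

**Corollary 4.6.**

1. *If $q\ge16c^{-1}\ln(1/\delta)$, the record under $P_c$ can be emulated within $2\delta$ using at most $q$ labels and $(2m/\delta)^{O(c^{-2}\ln(2q/\delta))}$ points.*
2. *Let $b\in(0,1]$. For all $P$ with $P(y\mid x)\ge b\,\nu(y)$ for every $x$ and $y$, the record under $P$ itself can be emulated within $2\delta$ using at most $2q$ labels and $(2m/\delta)^{O(\delta^{-1}\sqrt{q/b}\,\ln(2q/\delta))}$ points.*

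## 5 Obstructions

One might hope that a stream learner could do better by abandoning emulation and solving the learning problem in its own way. The next theorem shows that it cannot in general. Here $\mathcal Y=\{0,1\}$, so $P_c$ flips each label with probability $c/2$.

**Theorem 5.1.** *Fix integers $k\ge2$ and $s\ge3$, and $c\in[0,1)$. Put*

$$
R=\big\lceil2(1-c)^{-2k}\ln(20s)\big\rceil,\qquad \zeta=2^{-s-1}.
$$

*For all large $m$, there are a finite class $\mathcal H$ of binary classifiers and a known marginal $\mu$ such that:*

1. *an $(m,ksR)$-pool algorithm learns every $f\in\mathcal H$ to $\mu$-error $\zeta$ with probability at least $0.9$, from labels flipped with probability $c/2$;*
2. *no $(m^{k/4},2^{s-3})$-stream algorithm learns every $f\in\mathcal H$ to $\mu$-error $\zeta$ with probability at least $1/2$, even from noiseless labels.*

For large $q$ and $q^{-1/2}\le c\le1/2$, choose

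$$
s=\lfloor q^{1/8}\rfloor,\qquad k=\Big\lfloor\frac{\ln q}{8\ln(1/(1-c))}\Big\rfloor .
$$

Then $(1-c)^{-2k}\le q^{1/4}$, and $ksR=O(q^{7/8}\ln^2q)\le q$. A stream therefore needs $m^{\Omega((\log q)/c)}$ points, even if it may request $2^{q^{1/8}-4}$ labels. An emulator with $\delta\le0.4$ would be such a learner, so the exponent of Theorem 4.5 is optimal for constant $\gamma$ and $\delta$.

For $c=0$, choose $s=\lceil2\log_2q\rceil+3$ and $k=\lfloor q/(sR)\rfloor$. A stream with $q^2$ labels then needs $m^{\widetilde\Omega(q)}$ points. The exponential obstruction thus persists for approximate emulation, and for realizable PAC learning.

The remaining lower bound in the table matches Corollary 4.6(2).

**Proposition 5.2.** *Fix $k\ge2$ and any label budget $r$, and let $q=100k^2$. For all large $m$, there is an $(m,q)$-pool algorithm with the following property. For every $(m^{k/4},r)$-stream algorithm, there is a $P$ with $P(1\mid x)\in\{1/4,3/4\}$ under which the stream's output and the pool's record are at total variation distance at least $0.8$.*

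## 6 Consequences for Classification

For every classifier $g$,

$$
\mathrm{err}_{P_c}(g)=(1-c)\,\mathrm{err}_P(g)+c\,(1-1/|\mathcal Y|).
$$

The second term does not depend on $g$. Theorem 4.5 therefore yields a general reduction.

**Corollary 6.1.** *Let $\mathcal H$ be any hypothesis class. Suppose that, under $P_c$, an $(m,q)$-pool learner has excess risk at most $\zeta$ over $\mathcal H$ with probability at least $1-\delta$. Then, under $P$, the stream learner of Theorem 4.5 has excess risk at most $\zeta/(1-c)$ with probability at least $1-2\delta$.*

For binary labels, $2P_c(1\mid x)-1=(1-c)(2P(1\mid x)-1)$. A Massart margin thus shrinks by the factor $1-c$, and a Tsybakov condition keeps its exponent. The marginal is unchanged, so guarantees tailored to a particular marginal transfer as well. The reduction does not preserve a guarantee that requires the best classifier to have zero error, and Theorem 5.1 with $c=0$ shows that no reduction with these budgets can.

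## 7 Other Related Work

The closest work is that of Sabato and Hess (2016, 2018), who formulated the emulation problem. Besides the results recalled above, they prove polynomial gaps in stream length for active classification.

Another route to a stream learner is to replace the pool algorithm by a generic strategy. In the realizable case, the greedy strategy loses a factor logarithmic in the number of hypotheses (Dasgupta, 2004). Minimax label complexities over all marginals are well understood (Hanneke and Yang, 2015). Theorem 4.5 instead compares algorithms one distribution at a time, and its overhead does not involve a hypothesis class. It also applies to other pool tasks, such as noise-tolerant active testing (Balcan et al., 2012). Sharma (2026) and Wang and Dughmi (2026) study the related comparison between pools and membership queries.

Our proofs borrow several ideas. The density-restoring partition and its potential come from lifting theorems in communication complexity (Göös et al., 2016, 2017). The harmonic sum in Lemma 4.2 is in the spirit of random-contraction arguments for graphs and matroids (Karger, 1998). Exchanging data points without changing any earlier decision, as Lemma 4.4 does, is used by Sale and Ramdas (2025) in online selective conformal prediction. Short linear dependencies in a random pool appear in the active testing of linear functions (Alon et al., 2016). The observation that about $\sqrt q$ fabricated observations can hide among $q$ real ones is familiar from sample amplification (Axelrod et al., 2020).

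## 8 Discussion

For a noise-tolerant learner, a pool can be replaced by a stream of length $m^{O(\log q)}$ at almost no cost in labels, and this exponent cannot be improved. Without noise tolerance, the exponent grows to $\widetilde\Theta(q)$.

Two questions remain. Our lower bounds fix the label budget while $m$ grows, so they do not rule out that a polynomial stream with $\mathrm{poly}(q,\log m)$ labels suffices for every binary learning problem. Also, our emulator runs the pool algorithm on exponentially many simulated pools. It would be useful to identify broad classes of algorithms for which the same guarantee can be achieved efficiently.

## Appendix A: Preliminaries

Besides the inequalities of Chebyshev, Hoeffding, Chernoff and Pinsker, we use two standard facts.

**Lemma A.1.** *For i.i.d. $\mathrm{Exp}(1)$ variables $\xi_a$, we have $\mathbb P(\sum_{a=1}^A\xi_a/a>x)\le Ae^{-x}$.*

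*Proof.* By memorylessness, the sum has the law of the maximum of $A$ independent $\mathrm{Exp}(1)$ variables. Apply a union bound. ∎

**Lemma A.2.** *A sum of independent indicators with total mean $\lambda$ is at least an integer $j\ge1$ with probability at most $\lambda^j$.*

*Proof.* Apply a union bound over all sets of $j$ indicators. ∎

## Appendix B: Omitted Proofs

**Proof of Theorem 4.5.** Draw the seed of $\mathcal A$ and construct $\mathcal B$. The ideal run produces exactly the record of $\mathcal A$ under $P_c$. By Lemma 4.2, the output of $\mathcal B$ is within $3\varepsilon$ of that record.

By Lemma 4.3, we may apply Lemma 4.4 with $n=mN$. We have $10r^2\eta=\varepsilon$. Also $n\ge1/\theta\ge10r^3/\varepsilon$, so $7r/n\le\varepsilon$. The total error is at most $5\varepsilon=\delta$.

The stream length is at most $2n^8$, and

$$
\ln n=O\big(C\ln(K/\beta^2)\big)=O\Big(\frac{\ln(2q/\delta)\,\ln(2m/\delta)}{c\gamma}\Big).\qquad∎
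$$

**Proof of Corollary 4.6.** For the first claim, let $\mathcal A'$ run $\mathcal A$ and output its record, but answer each query itself by a draw from $\nu$ with probability $c/2$. Abort $\mathcal A'$ if it needs more than $(1-c/4)q$ real queries. By Chernoff's bound, this has probability at most $e^{-cq/16}\le\delta$.

Define $c'\ge c/2$ by $(1-c/2)(1-c')=1-c$. Apart from aborts, $\mathcal A'$ under $P_{c'}$ reproduces $\mathcal A$ under $P_c$. Apply Theorem 4.5 to $\mathcal A'$ with noise rate $c'$ and $\gamma=c/4$. The number of labels is at most $(1+c/4)(1-c/4)q\le q$.

For the second claim, observe that

$$
\mathrm{KL}\big(P_c(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)\le c^2\chi^2\big(\nu\,\|\,P(\cdot\mid x)\big)\le c^2/b .
$$

By the chain rule and Pinsker's inequality, the records under $P_c$ and $P$ are within $c\sqrt{q/(2b)}$. Apply Theorem 4.5 with $c=\delta\sqrt{b/q}$ and $\gamma=1$. ∎

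Both lower bounds use the following lemma. The parameters $k,s,r,\kappa$ are fixed, $o(1)$ refers to $m\to\infty$, and $d=\lfloor(k/2)\log_2m\rfloor$.

**Lemma B.1.** *Consider independent uniform vectors in $\mathbb F_2^d$.*

1. *Given $k$ groups of at least $\kappa m$ vectors each, where $\kappa>0$, with probability $1-o(1)$ one can choose a vector from each group so that the sum equals a prescribed vector.*
2. *Let $G$ be a fixed subspace of dimension $s$, and consider an $(m^{k/4},r)$-stream algorithm. Call an arriving vector* dangerous *if it lies in $V+G$, where $V$ is the span of the vectors queried so far. With probability $1-o(1)$, no dangerous vector arrives. In that case the queried vectors are linearly independent modulo $G$.*

*Proof.* In the first claim, there are at least $(\kappa m)^k$ sums, and they are uniform and pairwise independent. Chebyshev's inequality bounds the failure probability by $2^d/(\kappa m)^k=o(1)$.

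In the second claim, each arrival is dangerous with conditional probability at most $2^{r+s-d}$, and $m^{k/4}2^{r+s-d}=o(1)$. ∎

**Proof of Theorem 5.1.** Let $\mathcal X$ be the disjoint union of $\mathbb F_2^d$, whose elements we call *vectors*, and $\mathbb F_2^s$, whose elements we call *keys*. The marginal spreads mass $\zeta$ uniformly over the vectors and mass $1-\zeta$ uniformly over the keys. For $u\in\mathbb F_2^d$, define

$$
f_u(x)=\langle u,x\rangle\ \text{ on vectors},\qquad f_u(z)=\mathbf 1\{z=(u_1,\dots,u_s)\}\ \text{ on keys},
$$

and let $\mathcal H=\{f_u\}$. Knowing the true key $(u_1,\dots,u_s)$ suffices for error $\zeta$. Conversely, every key has mass greater than $\zeta$, so a classifier with error at most $\zeta$ identifies the true key.

*The pool learner.* With probability $1-o(1)$, the pool contains at least $\zeta m/2$ vectors. Divide them evenly into $ksR$ groups. By Lemma B.1(1), with probability $1-o(1)$ the learner finds, for each $j\le s$, $R$ tuples of $k$ vectors that sum to the basis vector $e_j$. All these tuples use distinct pool positions, and the learner queries them all.

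The parity of the noisy labels of such a tuple equals $u_j$ with probability $(1+(1-c)^k)/2$. By Hoeffding's inequality, the majority of the $R$ parities is wrong with probability at most

$$
\exp\big(-R(1-c)^{2k}/2\big)\le\frac1{20s}.
$$

The key is therefore recovered with probability at least $0.95-o(1)$.

*The stream learner.* Draw $u$ uniformly and put $G=\mathrm{span}(e_1,\dots,e_s)$. Consider a second experiment in which every queried vector receives a fair coin as its label and every queried key receives the label $0$.

Given the true key, the labels of vectors that are linearly independent modulo $G$ are independent fair coins. The two experiments can thus be coupled to agree until a dangerous vector arrives or the true key is queried.

In the second experiment, the true key is independent of everything the learner sees. It is queried or identified with probability at most $(2^{s-3}+1)/2^s\le1/4$. By Lemma B.1(2), the success probability in the real experiment is at most $1/4+o(1)$ on average over $u$. ∎

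**Proof of Proposition 5.2.** Let $\mu$ be uniform on $\mathbb F_2^d\times[m^k]$. Draw a uniformly random function $f:\mathcal X\to\{0,1\}$, and let each label equal $f(x)$ with probability $3/4$.

The pool algorithm queries $q$ distinct points, arranged in $q/k$ consecutive $k$-tuples whose first components sum to $e_1$. By Lemma B.1(1), and since the pool has no repeated point with probability $1-o(1)$, this is possible with probability $1-o(1)$.

Call a record *acceptable* if its queries have this form and at least $3q/4-q/(8k)$ of its answers agree with $f$. By Hoeffding's inequality, the pool's record is acceptable with probability at least

$$
1-e^{-q/(32k^2)}-o(1)\ge0.95-o(1).
$$

Now condition on everything the stream algorithm sees, including its seed. With probability $1-o(1)$, no point arrives twice and, by Lemma B.1(2), $e_1$ lies outside the span of the queried first components. On this event, any reported record of the required form contains at least $q/k$ points that the stream algorithm never queried.

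The values of $f$ at distinct points are conditionally independent. A reported answer agrees with $f$ with probability at most $3/4$ at a queried point, and with probability $1/2$ elsewhere. The expected number of agreements is thus at most $3q/4-q/(4k)$. By Hoeffding's inequality, the reported record is acceptable with probability at most $0.05+o(1)$.

The two acceptance probabilities differ by at least $0.9-o(1)$ on average over $f$, and hence for some $f$. ∎
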